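# A Planarity Dichotomy for Geometric Bipartite Matching

Claude

*Autonomous unpublished manuscript*

## Abstract

Bhore, Equbal and Gurjar based their NC algorithm for approximate Euclidean bipartite matching on one geometric fact: for points in general position in the plane, the union of all minimum-weight perfect matchings is a planar graph. We ask which cost functions share this property. For smooth costs satisfying the standard twist and convexity assumptions of optimal transport, the answer is the Ma–Trudinger–Wang condition, which also governs the continuity of optimal maps. If the condition holds, the union is planar for every non-degenerate instance. If it fails anywhere, the cost is *universal*: every weighted bipartite matching instance with $m$ edges is simulated by $m+m$ points in the plane.

We deduce that $\|x-y\|^r$ is universal for every $r>0$ other than $1$ and $2$. For each such rational $r$, matching points with binary coordinates up to additive error $1$ is NC-equivalent to general bipartite matching with binary weights. Computing the transport cost up to additive error $1$, with binary masses, is P-complete even on a polynomially bounded grid. The exact Euclidean problem remains open.

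## 1 Introduction

Perfect matching has long been a test case for parallel algorithms. Mulmuley, Vazirani and Vazirani [MVV87] gave an RNC algorithm for polynomially bounded weights. Chatterjee, Ghosh, Gurjar, Raj and Thierauf [CGG+26] recently placed bipartite perfect matching in NC; see also [KS26].

Large numbers remain an obstacle. No NC or RNC algorithm is known for weights written in binary, and the transportation problem with binary supplies is P-complete [GSS82, LW90]. One may hope that points in the plane are easier to handle than arbitrary graphs.

**Geometric bipartite matching.** Let $X,Y\subseteq\mathbb R^2$ be open and let $c:X\times Y\to\mathbb R$ be a cost function. An instance consists of $n$ red points $A\subset X$ and $n$ blue points $B\subset Y$. The edge $ab$ of the complete bipartite graph has weight $c(a,b)$. We write $H(A,B)$ for the union of all minimum-weight perfect matchings.

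For the Euclidean cost $\|x-y\|$, Bhore, Equbal and Gurjar [BEG24] showed that this union is planar when no three points are collinear. On a grid, they proved the same for near-minimum matchings. This gave them an NC algorithm with additive error $1/\mathrm{poly}(n)$ on polynomially bounded grids.

Their proof uncrosses two segments using the triangle inequality. It does not apply to other common costs, such as the powers $\|x-y\|^r$ that define the Wasserstein distances.

**Question 1.** *For which costs is $H(A,B)$ planar? For the other costs, does it still help that the points lie in the plane?*

### 1.1 Our Contribution

We first recall some notions from optimal transport. Throughout, smooth means $C^\infty$. We call $c$ **standard** if the following hold.

- The sets $X,Y$ are bounded, and $c$ is smooth near $\overline X\times\overline Y$.
- For each $x\in\overline X$, the map $y\mapsto\nabla_xc(x,y)$ is a diffeomorphism on $\overline Y$ and sends $Y$ onto a convex set.
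- The same holds with the roles of $x$ and $y$ exchanged.

Suppose that the mixed Hessian $D^2_{xy}c(x_0,y_0)$ is invertible, and let $\xi,\eta$ be orthonormal vectors. Define a curve $y(t)$ through $y_0$ by $\nabla_xc(x_0,y(t))=\nabla_xc(x_0,y_0)-t\eta$, and put
$$
K(x_0,y_0;\xi,\eta)=\frac{d^2}{dt^2}\Big|_{t=0}\ \xi^{T}D^2_{xx}c(x_0,y(t))\,\xi .
$$
The weak **Ma–Trudinger–Wang (MTW) condition** is that $K\le0$ everywhere. The usual MTW tensor is a negative multiple of $K$.

An instance is **non-degenerate** if no blue point $b$ has three neighbours $a$ in $H(A,B)$ whose gradients $\nabla_yc(a,b)$ are collinear. For $\|x-y\|^2$, this holds whenever no three red points are collinear. Some such assumption is needed: for this cost, putting $A$ and $B$ on perpendicular lines makes every perfect matching optimal.

Next we define what it means to simulate a graph. Let $G=(U,V,E)$ be bipartite, with no isolated vertices. Number its edges $1,\dots,m$ so that the edges at each vertex of $V$ are consecutive. Write $U=\{1,\dots,|U|\}$, and let $i(e)$ be the endpoint of $e$ in $U$. The **split graph** $G^*$ has

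- a red vertex $p_i$ for each $i\in U$;
- a blue vertex $b_e$, adjacent to $p_{i(e)}$, for each edge $e$;
- a red vertex $q_e$, adjacent to $b_e$ and $b_{e+1}$, whenever $e$ and $e+1$ share their endpoint in $V$.

Each vertex of $V$ has become a path, so $G$ is a minor of $G^*$. A perfect matching of $G^*$ matches exactly one blue vertex of each path to a vertex $p_i$, and this choice determines the matching on the rest of the path. Hence the perfect matchings $M$ of $G$ are in bijection with the perfect matchings $M^*$ of $G^*$.

**Definition 1.** A cost is **universal** if the following holds for every such $G$ with a perfect matching and every $w\in\mathbb R^E$. The vertices of $G^*$ can be placed to form a non-degenerate instance with $m+m$ points whose minimum-weight perfect matchings are exactly the matchings $M^*$ for which $M$ minimizes $w$.

Our main theorem also covers **Laguerre diagrams**. Here each site $a\in X$ has a weight $\pi(a)$, and a point $y\in Y$ belongs to the cells of the sites minimizing $c(a,y)-\pi(a)$. Two sites are *adjacent* if some point belongs to their two cells and to no other.

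**Theorem 1.** *Let $c$ be a smooth cost.*

1. *If $K>0$ for some $(x_0,y_0;\xi,\eta)$, then $c$ is universal. For every $n$, it has a Laguerre diagram with $2n$ sites and at least $n^2$ adjacent pairs.*
2. *If $c$ is standard and satisfies the MTW condition, then $H(A,B)$ is planar for every non-degenerate instance. Every Laguerre diagram with $n$ sites has at most $3n$ adjacent pairs.*

The two parts are proved in Sections 2 and 3. For standard costs, they leave no intermediate case. Indeed, take a cubic bipartite expander $G$ and $w=0$ in the first part. Then $H(A,B)=G^*$, which has treewidth linear in the number of points.

Among convex translation-invariant costs of superlinear growth, planarity turns out to be exceptional.

**Theorem 2.** *Let $h:\mathbb R^2\to\mathbb R$ be convex and $C^1$, with $h(z)/\|z\|\to\infty$ as $\|z\|\to\infty$. Suppose that, away from the origin, $h$ is smooth with positive definite Hessian. Then $h(x-y)$ is universal unless $h$ is a quadratic polynomial.*

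*The cost $\|x-y\|^r$ is universal for every $r>0$ with $r\notin\{1,2\}$. For $r\in\{1,2\}$, the graph $H(A,B)$ is planar whenever no three points are collinear.*

The proof appears in Section 3.2. In Section 4 we carry out the simulation in NC, which gives the following two results.

**Theorem 3.** *Fix a rational $r>0$ with $r\notin\{1,2\}$, and use the cost $\|x-y\|^r$ on points of $\mathbb Z^2$ given in binary. Finding a perfect matching within additive error $1$ of the optimum is NC-equivalent to finding a minimum-weight perfect matching in a general bipartite graph with binary weights. In particular, neither this problem nor its exact version is in NC unless stable marriage is in NC.*

**Theorem 4.** *For the same costs, let the points lie on a polynomially bounded integer grid and carry nonnegative integer masses written in binary. Computing the optimal transport cost within additive error $1$ is P-complete under NC reductions. So is finding a transport plan within additive error $1$.*

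### 1.2 Related Work

The MTW condition comes from the regularity theory of Monge–Ampère equations [MTW05]. Loeper [Loe09] proved that it is necessary for the continuity of optimal maps between all smooth positive densities; see [FKM13] for a sufficiency result. He also found its geometric meaning. It forces Laguerre cells to be convex in suitable coordinates, whereas its failure allows them to be disconnected. Kitagawa, Mérigot and Thibert [KMT19] used this property to analyse Newton's method for semi-discrete transport.

Part 2 of Theorem 1 is a short consequence of Loeper's theorem. Our main contribution is part 1, which turns a violation at a single pair of points into a linear-size simulation of every weighted graph. For particular costs from optics, de Castro, Mérigot and Thibert [CMT16] had already found both linear and quadratic diagram complexity.

Before [BEG24], Sharathkumar [Sha13] used a planar candidate graph to compute exact Euclidean matchings of integer points. Park and Oh [PO26] extended that approach to many-to-many matching. The squared Euclidean cost is studied in [LR21]. Planar matching and flow problems with polynomially bounded data are in NC [San18].

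Gurjar, Korwar, Messner, Straub and Thierauf [GKM+16] proved that perfect matching has no planarizing gadgets. This is consistent with our results, since our instances have planar *coordinates* but nonplanar optimal supports.

## 2 Lower Bound

We prove part 1 of Theorem 1 in two steps. First we simulate every graph under one polynomial cost. Then we show that this polynomial is a scaling limit of every cost with $K>0$ somewhere.

### 2.1 A model cost

For a red point $(s,\alpha)$ and a blue point $(\beta,t)$, let
$$
\mu\big((s,\alpha),(\beta,t)\big)=s^2t^2-s\beta-\alpha t .
$$
On the parabola $\beta=2it^2$ with $t\ge1$, the point $(i,0)$ is cheaper than every other red point on the first axis. We attach $b_e$ to $p_{i(e)}$ by placing it on the corresponding parabola. For a red point with very large $s$, the term $s^2t^2$ penalizes all but a short interval of values of $t$. Such a point can select two consecutive blue points, whichever parabolas they lie on.

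**Construction 1.** Let $S=2m^4$ and $z_k=(2Si(k)-i(k)^2)k^2$. Place the vertices of $G^*$ at
$$
p_i=(i,0),\qquad b_e=(2i(e)e^2,\ e),\qquad q_e=(S,\alpha_e),
$$
where $\alpha_e=S^2(2e+1)-(z_{e+1}-z_e)$.

Since $i(k)\le m$, we have $0\le z_k\le2Sm^3$. All coordinates are therefore integers of absolute value at most $8m^9$. For $e'>e$ we have $\alpha_{e'}-\alpha_e\ge2S^2-4Sm^3\ge2$, so the points of each colour are distinct.

Define potentials by
$$
\pi_0(p_i)=0,\qquad \pi_0(b_e)=-i(e)^2e^2,\qquad \pi_0(q_e)=\mu(q_e,b_e)-\pi_0(b_e),
$$
and let $\sigma(a,b)=\mu(a,b)-\pi_0(a)-\pi_0(b)$.

**Claim 1.** *The slack $\sigma$ is zero on the edges of $G^*$ and at least $1$ on all other red–blue pairs.*

*Proof.* For the points $p_i$,
$$
\sigma(p_i,b_k)=(i-i(k))^2k^2,
$$
which has the required property. For the points $q_e$, we have $\mu(q_e,b_k)-\pi_0(b_k)=S^2k^2-z_k-\alpha_ek$. Subtracting the value at $k=e$ gives
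$$
\sigma(q_e,b_k)=S^2(k-e)(k-e-1)-(z_k-z_e)+(k-e)(z_{e+1}-z_e).
$$
This vanishes for $k\in\{e,e+1\}$. For any other $k$, the first term is at least $2S^2$. The other two terms have total absolute value at most $2Sm^4=S^2$. ∎

### 2.2 Passing to a general cost

Assume that $K=K(x_0,y_0;\xi,\eta)>0$, and put $\kappa=K/4$. We magnify the neighbourhoods of $x_0$ and $y_0$ at different rates in the directions $\xi$ and $\eta$.

**Lemma 1.** *There is a positive integer $C$ with the following property. For $R\ge1$ and $0<\varepsilon\le1/(CR^5)$, there are smooth embeddings $\Phi_\varepsilon:[-R,R]^2\to X$ and $\Psi_\varepsilon:[-R,R]^2\to Y$ such that*
$$
c(\Phi_\varepsilon(a),\Psi_\varepsilon(b))=\kappa\varepsilon^4c_\varepsilon(a,b)+f(a)+g(b)
$$
*for some smooth functions $f,g$. Here $c_\varepsilon-\mu$ and its first derivatives have absolute value at most $C\varepsilon R^5$.*

*Proof.* Let $M=-D^2_{xy}c(x_0,y_0)$, with rows indexed by the coordinates of $x$. Set
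$$
\bar x=M^{-T}\big(\nabla_yc(x_0,y_0)-\nabla_yc(x,y_0)\big),\qquad
\bar y=\nabla_xc(x_0,y_0)-\nabla_xc(x_0,y).
$$
The Jacobians of these maps at $x_0$ and $y_0$ are $I$ and $M$, so they are local coordinates. Let
$$
\tilde c(x,y)=c(x,y)-c(x,y_0)-c(x_0,y)+c(x_0,y_0).
$$
On $\bar x=0$ we have $\tilde c=0$ and $\nabla_{\bar x}\tilde c=-\bar y$. On $\bar y=0$ we have $\tilde c=0$ and $\nabla_{\bar y}\tilde c=-\bar x$. Apply Taylor's formula with integral remainder to $\tilde c+\langle\bar x,\bar y\rangle$, first in $\bar x$ and then in $\bar y$. This gives
$$
\tilde c=-\langle\bar x,\bar y\rangle+\sum_{i,j,k,l}\bar x_i\bar x_j\bar y_k\bar y_l\,\rho_{ijkl}(\bar x,\bar y),
\tag{1}
$$
with coefficients $\rho_{ijkl}$ that are smooth near the origin.

Let $x(s)$ and $y(t)$ be the curves $\bar x=s\xi$ and $\bar y=t\eta$. The second is the curve in the definition of $K$. We have
$$
\partial_s^2\tilde c(x(s),y(t))\big|_{s=0}
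=\xi^TD^2_{xx}c(x_0,y(t))\xi-t\langle x''(0),\eta\rangle+\text{constant}.
$$
Differentiating twice in $t$ and comparing with (1) yields
$$
\sum_{i,j,k,l}\xi_i\xi_j\eta_k\eta_l\,\rho_{ijkl}(0,0)=\kappa .
$$

Define $\Phi_\varepsilon(s,\alpha)$ and $\Psi_\varepsilon(\beta,t)$ by
$$
\bar x=\varepsilon s\,\xi+\kappa\varepsilon^3\alpha\,\eta,\qquad
\bar y=\kappa\varepsilon^3\beta\,\xi+\varepsilon t\,\eta .
$$
For large $C$, these points lie within the coordinate charts. Since $\xi\perp\eta$, the first term of (1) is exactly $-\kappa\varepsilon^4(s\beta+\alpha t)$.

Now divide the sum in (1) by $\varepsilon^4$. Replacing each $\rho_{ijkl}$ by its value at the origin changes the result by $O(\varepsilon R^5)$. Dropping the terms that contain $\alpha$ or $\beta$ then changes it by $O(\varepsilon^2R^4)$. What remains is $\kappa s^2t^2$. The same error bounds hold after one differentiation in $s,\alpha,\beta$ or $t$. Thus $c_\varepsilon=\tilde c/(\kappa\varepsilon^4)$ has the stated properties. ∎

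The error in Lemma 1 disturbs the ties in Claim 1. Each $q_e$ has only two neighbours, so we can restore its tie by changing one of its coordinates. These corrections are independent of one another.

Given weights $w$ on $G$, let $w^*(p_{i(e)}b_e)=w_e$, and let $w^*=0$ on the other edges of $G^*$.

**Lemma 2.** *Let $W\ge1$ and $|w_e|\le W$ for all $e$. The vertices of $G^*$ can be placed so that, for some $\gamma>0$ and some potentials $\pi$, the reduced cost*
$$
\bar c(a,b)=\big(c(a,b)-\pi(a)-\pi(b)\big)/\gamma
$$
*equals $w^*$ on the edges of $G^*$ and is at least $10mW$ on all other red–blue pairs.*

*Proof.* Choose $0<\tau\le1/(20m)$, and set
$$
R=9m^9,\qquad \varepsilon=\tau/(CR^5),\qquad \lambda=\tau/W.
$$
Then $|c_\varepsilon-\mu|\le\tau$. We work with $c_\varepsilon$, keeping the points $p_i$ and $b_e$ of Construction 1. Put
$$
\pi_1(p_i)=0,\qquad \pi_1(b_e)=c_\varepsilon(p_{i(e)},b_e)-\lambda w_e .
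$$
Then $|\pi_1(b_e)-\pi_0(b_e)|\le2\tau$. The edge $p_{i(e)}b_e$ has slack $\lambda w_e$, and every other pair $p_ib_e$ has slack at least $1-3\tau$.

For a vertex $q_e$, define
$$
F_k(\alpha)=\big[c_\varepsilon((S,\alpha),b_k)-\pi_1(b_k)\big]-\big[c_\varepsilon((S,\alpha),b_e)-\pi_1(b_e)\big].
$$
Comparison with the model gives, for $|\alpha-\alpha_e|\le1$,
$$
\big|F_k(\alpha)-\sigma(q_e,b_k)+(\alpha-\alpha_e)(k-e)\big|\le6\tau .
\tag{2}
$$
By the intermediate value theorem, $F_{e+1}$ has a zero in $[\alpha_e-6\tau,\alpha_e+6\tau]$. Let $\alpha'_e$ be the least such zero. Move $q_e$ to $(S,\alpha'_e)$, and set $\pi_1(q_e)=c_\varepsilon(q_e,b_e)-\pi_1(b_e)$. The red points remain distinct.

The slack of $q_eb_k$ is now $F_k(\alpha'_e)$. It is zero for $k\in\{e,e+1\}$. For every other $k$, inequality (2) and Claim 1 show that it is at least $1-6m\tau\ge1/2$.

Finally, apply $\Phi_\varepsilon$ and $\Psi_\varepsilon$, absorb $f$ and $g$ into the potentials, and take $\gamma=\kappa\varepsilon^4\lambda$. The edges of $G^*$ get reduced cost $w^*$. All other pairs get at least $1/(2\lambda)\ge10mW$. ∎

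**Proof of Theorem 1, part 1.** Minimizing $c$ over perfect matchings is the same as minimizing $\bar c$. In Lemma 2, the matching $M^*$ has reduced cost $w(M)\le mW$. A perfect matching that uses a pair outside $G^*$ has reduced cost at least $9mW$. So the optimal matchings are those required by Definition 1.

For non-degeneracy, note that a blue vertex $b_e$ of degree three has neighbours $p_{i(e)},q_{e-1},q_e$. The gradient of $\mu$ in the blue variables is $(-s,\,2s^2t-\alpha)$. In Construction 1, the gradients for $q_{e-1}$ and $q_e$ are distinct and have first coordinate $-S$. The gradient for $p_{i(e)}$ has a different first coordinate, so the three are not collinear.

By the derivative bound in Lemma 1, this remains true for $c_\varepsilon$ and the moved points when $\tau$ is small enough. For a fixed blue point, the gradients of $c$ and $c_\varepsilon$ differ by an invertible affine map. Hence the instance is non-degenerate.

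It remains to construct the Laguerre diagram. Now let $S=144n^3$. For $1\le i,j\le n$, take the model sites $(i,0)$ with weight $0$, and $(S,2S^2j)$ with weight $-S^2j^2$. Their weighted costs are
$$
P_i=i^2t^2-i\beta,\qquad Q_j=S^2(t-j)^2-S\beta .
$$
Fix $i$ and $j$, and consider the arc $\beta=2it^2$ with $j\le t\le j+1/4$. Along it, $P_k-P_i\ge1$ for $k\ne i$, and $Q_l-Q_j\ge S^2/2$ for $l\ne j$. The difference
$$
Q_j-P_i=S^2(t-j)^2-(2Si-i^2)t^2
$$
is at most $-1$ at the start of the arc. At its end, it is at least $S^2/16-8Sn^3\ge1$.

Apply Lemma 1 with error at most $1/3$ on a box containing all sites and arcs. By continuity, some point of the arc has exactly these two sites as minimizers. All $n^2$ pairs are therefore adjacent. ∎

## 3 Planarity

### 3.1 Union of minimum-weight perfect matchings

Under the MTW condition, we draw the edges at each red point inside its Laguerre cell. We use the following known result.

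**Theorem 5 (Loeper [Loe09]; see also [KM10]).** *Let $c$ be standard and satisfy the MTW condition. For all $a,a'\in X$, the sublevel sets of $y\mapsto c(a,y)-c(a',y)$ are convex in the coordinates $\nabla_xc(a,y)$ on $Y$.*

Given weighted sites, let $L_a$ be the cell of $a$. Let $O_a$ be the open set on which $a$ is the only minimizer. By Theorem 5, both sets are convex in the coordinates associated with $a$. Segments and lines in the cell of $a$ will refer to these coordinates. The sets $O_a$ are pairwise disjoint.

**Claim 2.** *Consider a bipartite graph between sites and distinct points of $Y$. If $b\in\overline{O_a}$ for every edge $ab$, then the graph is planar.*

*Proof.* For each non-isolated site $a$, choose $o_a\in O_a$ different from its neighbours and on no line through two of them. Draw $ab$ as the segment from $o_a$ to $b$.

Since $O_a$ is open and convex, this segment lies in $O_a$, except possibly for $b$. A non-isolated point of the graph lying in $O_a$ can be adjacent only to $a$. Thus the segments meet only at common endpoints. ∎

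**Proof of Theorem 1, part 2.** The bipartite perfect matching polytope is integral. By strict complementarity [GT56], there are therefore potentials $\pi$ with $c(a,b)\ge\pi(a)+\pi(b)$, where equality holds exactly on $H=H(A,B)$. Use the red potentials as Laguerre weights. Then $ab\in H$ if and only if $b\in L_a$.

Suppose that $a$ has two distinct neighbours $b,b'$ in $H$. We show that $b\in\overline{O_a}$. For every other neighbour $a'$ of $b$, let
$$
g_{a'}=\nabla_yc(a',b)-\nabla_yc(a,b).
$$
These vectors are nonzero because $c$ is standard. No two are parallel because the instance is non-degenerate.

The segment from $b$ to $b'$ lies in $L_a$. Its initial tangent $d\ne0$ thus satisfies $\langle g_{a'},d\rangle\ge0$ for all such $a'$. At most one of these inequalities is an equality. If there is one, add a small positive multiple of that $g_{a'}$ to $d$, which makes all of them strict. Then $b+td\in O_a$ for all sufficiently small $t>0$.

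By Claim 2, $H$ is planar after deleting its red vertices of degree one. Adding these leaves back preserves planarity.

For the statement about diagrams, choose one witness point for each adjacent pair. At this point exactly two sites tie, and their gradients differ. It therefore lies in the closures of both open cells. By Claim 2, a subdivision of the adjacency graph is planar. Euler's formula gives at most $3n$ adjacent pairs. ∎

### 3.2 Translation-invariant costs

**Proof of Theorem 2.** For $c(x,y)=h(x-y)$, we have $\nabla_xc=\nabla h$ and $D^2_{xx}c=-D^2_{xy}c=D^2h$. Put
$$
T(p)=D^2h\big((\nabla h)^{-1}(p)\big).
$$
Then $K$ is the second derivative at $0$ of $t\mapsto\xi^TT(p-t\eta)\xi$, where $p=\nabla h(x_0-y_0)$. Part 1 of Theorem 1 is local, so it applies as soon as $K>0$ at some pair with $x_0\ne y_0$.

Let $h$ satisfy the convexity and growth assumptions, and suppose that $K\le0$ whenever $x_0\ne y_0$. Strict convexity and superlinear growth make $\nabla h$ a bijection of $\mathbb R^2$. Hence $T$ is smooth and positive definite away from $p_0=\nabla h(0)$.

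Take a line avoiding $p_0$, with unit normal $\xi$. The function $\xi^TT\xi$ is positive and concave on this whole line, so it is constant there. At each $p\ne p_0$, the cubic form
$$
(\xi_1\partial_2-\xi_2\partial_1)\big(T_{11}\xi_1^2+2T_{12}\xi_1\xi_2+T_{22}\xi_2^2\big)
$$
thus vanishes in all but at most one direction, and therefore identically. Comparing coefficients gives
$$
\partial_lT_{ij}=\delta_{il}g_j+\delta_{jl}g_i,\qquad\text{where } g_1=\partial_2T_{12},\quad g_2=\partial_1T_{12}.
$$
Differentiating $D^2h(z)=T(\nabla h(z))$ now yields
$$
h_{ijk}=g_jT_{ik}+g_iT_{jk}.
$$
Symmetry in $j$ and $k$ implies $g_1T_{i2}=g_2T_{i1}$ for $i=1,2$. As $T$ is invertible, $g=0$. All third derivatives of $h$ vanish on the punctured plane, so $h$ is quadratic.

This covers $\|z\|^r$ for $r>1$, $r\ne2$. For $0<r<1$, take $h=\|z\|^r/r$ and $\theta=(r-2)/(r-1)$. The Hessian is invertible away from the origin, and
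$$
\xi^TT(\xi-t\eta)\xi=(1+t^2)^{\theta/2}+(r-2)(1+t^2)^{\theta/2-1}.
$$
Its second derivative at zero is $\theta+(r-2)(\theta-2)=2-r>0$.

For $r=2$, the cost is standard on large discs and $K=0$, so part 2 of Theorem 1 applies. For $r=1$, we use the uncrossing argument of [BEG24]. If $ab,a'b'\in H$ crossed, then optimal dual potentials would satisfy
$$
\|a-b'\|+\|a'-b\|<\|a-b\|+\|a'-b'\|=\pi(a)+\pi(a')+\pi(b)+\pi(b').
$$
This contradicts their feasibility. ∎

## 4 Parallel Complexity

Throughout this section, $c=\|x-y\|^r$ for a fixed rational $r>0$ with $r\notin\{1,2\}$.

### 4.1 Rounding to a grid

**Lemma 3.** *Let $w$ be integral with $|w_e|\le W$, and let $W,D$ be positive integers. In NC, we can place the vertices of $G^*$ on an integer grid of side $\mathrm{poly}(mWD)$ so that, for some potentials $\pi$ and some $\gamma\ge D$,*
$$
|\bar c-w^*|\le1/D\ \text{ on the edges of }G^*,\qquad \bar c\ge9mW\ \text{ on all other pairs}.
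$$
*We can also compute $\gamma$ within additive error $1$ in NC.*

*Proof.* The condition $K>0$ is open, and it holds somewhere by Section 3.2. We may thus fix rational $x_0,y_0,\xi,\eta$ satisfying it. Apply Lemma 2 with $\tau=1/(20m)$. Its scale factor $\gamma_0$ is at least $1/\mathrm{poly}(mW)$. Distinct points are at distance $\Omega(\varepsilon^3)$, and they lie in fixed compact sets on which $c$ is Lipschitz.

Round all coordinates down to multiples of $1/N$. This changes each reduced cost by $O(1/(N\gamma_0))$. Then multiply all coordinates by $N$, which replaces $\gamma_0$ by $\gamma=N^r\gamma_0$. Taking $N=(2mWD)^{C'}$ for a large integer constant $C'$ keeps the points distinct and gives the stated inequalities.

It remains to compute the coordinates. Before rounding, each coordinate $x$ depends on only constantly many input integers. For example, $q_e$ depends on $m,W,e,i(e),i(e+1),w_e,w_{e+1}$. The cost, its derivatives and the two charts are semialgebraic over $\mathbb Q$. So the relation $k\le Nx$ is described by a fixed first-order formula over the reals in $k$, $N$ and these integers.

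Eliminate the quantifiers once and for all. After substituting the input, we obtain a Boolean combination of sign conditions on constantly many polynomials in $k$, each of constant degree. The threshold $Nx$ is a root of one of the nonzero polynomials. Their roots can be approximated in NC [Nef94]. This leaves constantly many candidates for $\lfloor Nx\rfloor$, and evaluating the formula identifies the correct one. The same method computes $\lfloor\gamma\rfloor$. ∎

### 4.2 Matching with binary coordinates

**Proof of Theorem 3.** Let $(G,w)$ have binary integer weights. We may assume that $|U|=|V|$ and that no vertex is isolated. Apply Lemma 3 with $D=4m$. The coordinates have polynomially many bits.

The reduced cost of $M^*$ is within $1/4$ of $w(M)$. A perfect matching that leaves $G^*$ has reduced cost at least $7mW$. Suppose that $G$ has a perfect matching. Then every geometric matching that does not come from an optimum of $(G,w)$ exceeds the minimum cost by at least $\gamma/2\ge2$. A solution with additive error $1$ therefore yields an optimum of $(G,w)$. If that solution leaves $G^*$, then $G$ has no perfect matching.

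Conversely, given $n+n$ integer points, compute in NC an integer within $1$ of $4n\,c(a,b)$ for each pair. A minimum-weight perfect matching for these integers has additive error at most $1/2$ for $c$.

Finally, the lexicographically first maximal matching of a bipartite graph is its maximum-weight matching for the weights $2^{m-e}$. Negating the weights and padding with edges of weight zero turns this into minimum-weight perfect matching. Lexicographically first maximal matching and stable marriage are both complete for the comparator circuit class CC [MS92, CFL14]. This proves the last assertion. ∎

### 4.3 Transport on a polynomial grid

**Proof of Theorem 4.** Both problems can be solved in polynomial time by approximating the costs to polynomially many bits and computing a minimum-cost flow. The cost of a given plan can be approximated in NC. It thus suffices to prove hardness of computing the optimal cost within additive error $2$.

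We reduce from the following P-complete problem [LW90]. Given a network with binary capacities and an integer $F_0\ge1$, decide whether its maximum flow value $\phi$ is at least $F_0$. We may assume that the network has no loops or isolated nodes.

*The instance.* Add a return arc of capacity $F$ from the sink to the source. Form $G$ by letting $U$ be the set of arcs and $V$ the set of nodes, and joining each arc to its two ends. The supply of an arc is its capacity. The demand of a node is the total capacity leaving it.

An arc sends its flow to its head and its unused capacity to its tail. Transport plans on $G$ are therefore exactly the feasible circulations. Give weight $-1$ to the edge joining the return arc to its head, and weight $0$ to all other edges. The optimal weight is $-\min(F,\phi)$.

In $G^*$, give $p_i$ the supply of $i$. If a node has demand $d$, give mass $d$ to every vertex $b_e$ and $q_e$ on its path. In a plan supported on $G^*$, the amounts $f_e$ entering this path along the edges $p_{i(e)}b_e$ sum to $d$.

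Conversely, any such nonnegative amounts extend to the path. If $\Sigma_e$ is their partial sum through $e$, let $q_e$ send $d-\Sigma_e$ to $b_e$ and $\Sigma_e$ to $b_{e+1}$. So plans on $G$ and on $G^*$ correspond and have equal weights.

Place $G^*$ using Lemma 3 with $W=1$ and $D=16m^2$. The grid has polynomial size, and only the masses depend on $F$.

*Its optimal plans.* Let $f$ be an optimal geometric plan, and let $f^\circ$ be a $w^*$-optimal plan on $G^*$. Decompose $f-f^\circ$ into simple alternating cycles whose signs agree with those of $f-f^\circ$. Each cycle has at most $2m$ edges. It can be subtracted from $f$, so its reduced cost is at most zero.

Pairs outside $G^*$ occur only with positive sign. A cycle containing one would have reduced cost at least $9m-4m>0$. Hence all the cycles lie in $G^*$.

Each cycle can also be added to $f^\circ$, so its $w^*$-weight is a nonnegative integer. This integer is at most $2m/D<1$, and is therefore zero. Thus $f$ is supported on $G^*$ and has $w^*$-weight $-\min(F,\phi)$.

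*Reading the answer.* Let $\bar Z(F)$ be the optimal reduced cost. Passing from $F-1$ to $F$ adds at most $m$ units of mass to each colour. Decompose the difference of two optimal plans into simple paths and cycles, again with agreeing signs. The cycles have zero cost, by optimality of both plans, and can be discarded. The paths carry at most $m$ units in total.

We can therefore choose the two optimal plans at $\ell_1$-distance at most $2m^2$. Since $|\bar c-w^*|\le1/D$ on their supports,
$$
\Big|\bar Z(F)-\bar Z(F-1)+\mathbf 1[F\le\phi]\Big|\le\frac{2m^2}{D}=\frac18 .
\tag{3}
$$
The true optimal cost $Z(F)$ equals $\gamma\bar Z(F)$ plus an affine function of $F$, because the masses are affine in $F$. Let $F_1$ be the total capacity of the original network, and put
$$
\Delta=Z(F_0)-Z(F_0-1)-Z(F_1+1)+Z(F_1).
$$
The affine part cancels. By (3), we have $\Delta\le-3\gamma/4$ if $F_0\le\phi$, and $\Delta\ge-\gamma/4$ otherwise. Since $\gamma\ge16m^2\ge64$, four parallel queries with additive error $2$ distinguish these cases. ∎

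## 5 Conclusion

For standard costs in the plane, the MTW condition decides whether optimal matchings of non-degenerate instances are confined to a planar graph. When it fails, arbitrary weighted graphs can be simulated with only a linear increase in size. Among the positive powers of the Euclidean distance, planarity holds only for the exponents $1$ and $2$.

Our hardness proofs do not apply to these two exponents. In particular, we do not settle the question in [BEG24] of whether exact Euclidean matching in the plane is in NC. It would also be interesting to find the corresponding dichotomy for non-bipartite matching.
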